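# Exchangeably Weighted Bootstraps of Markov *U*-Processes under Summable Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study *U*-processes of order $m$ and of any prescribed degeneracy for an aperiodic positive Harris chain. The index set is a countable class of kernels with a finite uniform entropy integral of exponent $m/2$. For bounded classes, the only further assumption on the chain is that its $\beta$-mixing coefficients are summable. Classes with an unbounded product envelope are covered under a weighted form of this assumption. We identify the weak limit and prove that it is reproduced by a bootstrap with exchangeable weights on blocks of any length $b_n\to\infty$, $b_n=o(n)$. This requires no atom, no estimate of the transition kernel, and no condition on the standardized weights beyond exchangeability. When an atom exists, regenerative blocks may be used instead, provided the largest standardized weight vanishes. For atomic chains, summability is equivalent to a finite second moment of the return time and cannot be weakened. The limit contains chaos terms of lower order, which a bootstrap based on distinct regenerative blocks does not reproduce.

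## 1. Introduction

Given observations $X_1,\dots,X_n$ in a measurable space $(E,\mathscr E)$ and a symmetric kernel $h:E^m\to\mathbb R$, the *U*-statistic of [1] is
$$U_n(h)=\frac{(n-m)!}{n!}\sum_{\mathbf t\in I_n^m}h(X_{t_1},\dots,X_{t_m}),$$
where $I_n^m$ is the set of $m$-tuples of distinct elements of $\{1,\dots,n\}$. Letting $h$ range over a class $\mathscr F$ gives a *U*-process; see [2,3] for independent data. Its limit law depends on unknown quantities, so inference usually relies on resampling. For independent data, exchangeably weighted bootstraps were justified in [4] for empirical processes and in [5] for a degenerate statistic. Canonical *U*-processes were treated in [6], under an $L_{2m,1}$ condition on the weights.

For Markov chains, regeneration gives uniform limit theorems [7] and bootstraps of the empirical process [8,9]. Rates are obtained in [10], where the bootstrap needs a one-step minorization, exponential moments and an estimated transition density. A renewal approach to a single *U*-statistic is developed in [11].

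For mixing sequences that need not be Markovian, Ref. [12] obtains Gaussian limits for bounded VC classes when $\beta_k=O(k^{-s})$ for some $s>1$, and [13] treats the block bootstrap of the empirical process. A Gaussian limit for one kernel of arbitrary order is proved in [14] under $\sum k\beta_k<\infty$. The bootstraps of [15,16] apply to one degenerate kernel of order two that satisfies regularity conditions.

The closest work is that of Soukarieh and Bouzebda [17]. Their Theorem 3 concerns canonical *U*-processes of a chain with a known atom. It assumes all moments of the return time and of the block sums, together with conditions on the weights modelled on [6], and its limit is a homogeneous Gaussian chaos. We keep their entropy condition and go further in four respects.

1. **The chain.** For bounded classes, any aperiodic positive Harris chain with $\sum\beta_k<\infty$ is allowed, from any initial law and for every order $m$. For atomic chains this means two moments of the return time, which is necessary.
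2. **The weights.** On deterministic blocks, every standardized exchangeable vector is valid. On regenerative blocks, it suffices that its largest coordinate vanishes.
3. **The degeneracy.** Every prescribed rank is covered, and the centering is computed from the data.
4. **Consistency.** The bootstrap converges to the limit of the *U*-process itself. That limit is in general not a homogeneous chaos (Remark 2).

Unbounded classes are allowed in these results when they have a product envelope. For the block statistic of [17], we also treat arbitrary envelopes under second moments (Theorem 3). To our knowledge, neither the limit theorem nor the bootstrap was previously available for degenerate *U*-processes of Harris chains under summable mixing.

The proof has two main steps. First, we attach an independent excursion to every time point, so that a weighted occupation measure becomes a predictable transform of independent random measures, plus a dominated remainder. Its tensor powers are controlled by a version of the predictable contraction principle [18] and of sequential symmetrization [19]. Second, a finite-difference identity lets us delete periodic stretches of time. The remaining observations regenerate exactly, even if the chain has no one-step minorization.

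Section 2 fixes the framework. Section 3 gives the limit theorem and defines the bootstrap, and Section 4 contains the main result. Sections 5 and 6 give applications and conclusions. The proofs are in Section 7 and Appendix A.

## 2. Notation and Definitions

For a signed measure $\nu$, we write $|\nu|$ for its variation measure and $\|\nu\|$ for the mass of $|\nu|$.

### 2.1. Markov Chain

Throughout, $\mathscr E$ is countably generated and $X$ is an aperiodic positive Harris chain [20]. It has transition kernel $P$, invariant probability $\mu$ and an arbitrary initial law. Product measures are denoted by $\mu^k$. For $k\ge0$, put $\mu_{0,k}(dx,dy)=\mu(dx)P^k(x,dy)$, and let $\mu_{0,-k}$ be its transpose. The mixing coefficients are $\beta_k=\frac12\|\mu_{0,k}-\mu^2\|$.

An *atom* is a set $A$ with $\mu(A)>0$ on which $P(x,\cdot)$ does not depend on $x$. If one exists, let $1\le T_0<T_1<\cdots$ be the visits to $A$. The regenerative blocks $B_j=(X_{T_{j-1}+1},\dots,X_{T_j})$, $j\ge1$, are i.i.d. and independent of $T_0$. Their lengths are copies of the return time $\tau$, whose mean is $\alpha=1/\mu(A)$. The number of blocks completed by time $n$ is $l_n$.

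### 2.2. Exchangeable Weights

For each $N\ge2$, let $w=w^{(N)}$ be an exchangeable vector, independent of the chain, with
$$\sum_{j=1}^Nw_j=0,\qquad\sum_{j=1}^Nw_j^2=1.\tag{1}$$
We call such weights *standardized*. Any exchangeable vector $\xi$ yields them through $w_j=(\xi_j-\bar\xi)/\{\sum_i(\xi_i-\bar\xi)^2\}^{1/2}$. If all the $\xi_j$ coincide, one uses a random permutation of a fixed vector satisfying (1). Exchangeability gives, for real $y_1,\dots,y_N$,
$$\mathbb E\Big(\sum_jw_jy_j\Big)^2=\frac1{N-1}\sum_j(y_j-\bar y)^2.\tag{2}$$

### 2.3. The U-Process Framework

Let $\mathscr F$ be a countable class of symmetric measurable kernels on $E^m$. Write $h_k$ for the function on $E^k$ obtained by integrating the last $m-k$ arguments of $h$ against $\mu$. For a fixed $r\in\{1,\dots,m\}$, define
$$Z_n(h)=n^{r/2}\{U_n(h)-\mu^m(h)\},\qquad h\in\mathscr F.$$

### 2.4. Technical Assumptions

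Let $V:E\to[1,\infty)$ be measurable.

**(C.1)** (Dependence) $\ \mu(V^2)+\sum_{k\ge1}|\mu_{0,k}-\mu^2|(V\otimes V)<\infty$.

**(C.2)** (Entropy) The function $F=V^{\otimes m}$ is an envelope of $\mathscr F$, and
$$\int_0^1\sup_Q\big\{\log\mathcal N\big(\varepsilon\|F\|_{L_2(Q)},\mathscr F,L_2(Q)\big)\big\}^{m/2}d\varepsilon<\infty.\tag{3}$$
Here $\mathcal N$ is the covering number and $Q$ ranges over finitely supported probabilities.

**(C.3)** (Degeneracy) For every $h\in\mathscr F$, the function $h_{r-1}$ is identically equal to $\mu^m(h)$.

For a bounded class, $V$ is constant and (C.1) reads $\sum\beta_k<\infty$. Condition (C.3) is void for $r=1$. The canonical case is $r=m$ with $\mu^m(h)=0$.

### 2.5. Gaussian Chaos Process

Under (C.1), define the finite signed measures
$$\Lambda=\sum_{k\ne0}(\mu_{0,k}-\mu^2),\qquad\Gamma=\mu_{0,0}-\mu^2+\Lambda.$$
Let $\mathbb G$ be the centered Gaussian process with covariance $\Gamma(f\otimes g)$, indexed by the functions $f$ with $f/V$ bounded. Let $\mathbb K_q(f_1\otimes\dots\otimes f_q)$ be the Wick product of $\mathbb G(f_1),\dots,\mathbb G(f_q)$ [21], and put $\mathbb K_0(c)=c$. If $\gamma$ is the marginal of $(V\otimes V)|\Gamma|$, the Cauchy–Schwarz inequality gives, for linear combinations $g$ of products,
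$$\mathbb E\,\mathbb K_q(g)^2\le q!\,\gamma^q\big((g/V^{\otimes q})^2\big).\tag{4}$$
Hence $\mathbb K_q$ extends to all $g$ with $g/V^{\otimes q}$ bounded. Write $\Lambda^kg$ for the result of integrating $k$ disjoint pairs of arguments of $g$ against $\Lambda$. Our limit process is
$$Z(h)=\binom mr\sum_{0\le k\le r/2}\frac{r!}{2^kk!\,(r-2k)!}\;\mathbb K_{r-2k}\Big(\Lambda^k\big(h_r-\mu^m(h)\big)\Big).\tag{5}$$
This expression has the form of the Hu–Meyer formula [22]. For a single kernel, the effect of dependence on degenerate limits is classical [23,24].

## 3. Preliminary Results

**Theorem 1.** *Under (C.1)–(C.3), the process $Z$ has a tight version in $\ell^\infty(\mathscr F)$, and $Z_n$ converges weakly to it.*

The next statement relates (C.1) to block moments and shows that it is sharp.

**Proposition 1.** *Suppose that the chain has an atom $A$.*

*(i) Condition (C.1) holds if and only if $\mathbb E_A\big(\sum_{t=1}^\tau V(X_t)\big)^2<\infty$. In particular, $\sum\beta_k<\infty$ if and only if $\mathbb E_A\tau^2<\infty$.*

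*(ii) If $\mathbb E_A\tau^2=\infty$, then for every $m$ there is a bounded canonical kernel $h$ of order $m$ such that $n^{m/2}U_n(h)$ is not tight.*

### The Bootstrapped U-Processes

**Algorithm 1.** Weighted block bootstrap.

1. Form $N$ consecutive blocks by one of two schemes.
   - **(F)** Take $N=\lfloor n/b_n\rfloor$ blocks of length $b_n$.
   - **(R)** If an atom is known, take the $N=l_n$ complete regenerative blocks.
2. Let $\tau_1,\dots,\tau_N$ be the block lengths and $n'=\sum_j\tau_j$. Draw standardized weights $w^{(N)}$.
3. Put $\bar w=\sum_j\tau_jw_j/n'$, and $a_t=(N/n')^{1/2}(w_j-\bar w)$ for each time $t$ in block $j$.
4. Compute
$$Z_n^*(h)=\binom mr\frac1{(n')^{m-r}}\sum_{\mathbf t}a_{t_1}\cdots a_{t_r}\big\{h(X_{t_1},\dots,X_{t_m})-U_n(h)\big\},\tag{6}$$
where $\mathbf t$ runs over all $m$-tuples of distinct times in the union of the blocks.

We set $Z_n^*=0$ if $N<2$. In scheme (F), one simply has $a_t=w_j/\sqrt{b_n}$. The times in (6) must be distinct, but they may lie in the same block.

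Let $\mathbb E^*$ denote expectation over the weights only. We write $Z_n^*\rightsquigarrow_*Z$ if
$$\sup_{\psi\in\mathrm{BL}}\big|\mathbb E^*\psi(Z_n^*)-\mathbb E\psi(Z)\big|\to0\quad\text{in outer probability},$$
where BL is the set of 1-Lipschitz functions on $\ell^\infty(\mathscr F)$ bounded by one.

## 4. Weighted Bootstrap Weak Convergence

Our main result is the following.

**Theorem 2.** *Let $X$ be an aperiodic positive Harris chain with any initial law, and assume (C.1)–(C.3). Then $Z_n^*\rightsquigarrow_*Z$, where $Z$ is the limit in Theorem 1, in each of the following cases.*

*(a) Scheme (F) is used with $b_n\to\infty$ and $b_n/n\to0$, and the standardized exchangeable weights are arbitrary.*

*(b) The chain has an atom, scheme (R) is used, and $\max_j|w_j^{(N)}|\to0$ in probability as $N\to\infty$.*

**Remark 1.** Conditions (A2) and (A3) of [17] imply the weight condition in (b). Nonnegativity and the tail condition (A4) are not needed. By Proposition 1, the moment assumptions of [17] imply (C.1) for bounded classes.

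The proof in [17] works with a statistic that keeps only tuples of distinct blocks. Put $\omega_h(b_1,\dots,b_m)=\sum_{x_1\in b_1}\cdots\sum_{x_m\in b_m}h(x_1,\dots,x_m)$ and
$$T_n^*(h)=\sum_{\mathbf j\in I_{l_n}^m}w_{j_1}\cdots w_{j_m}\,\omega_h(B_{j_1},\dots,B_{j_m}).$$
This is the statistic (18) of [17], up to a scalar factor that tends to $\sqrt{m!}\,c^m$ under their assumptions. For this statistic, the envelope need not be a product.

**Theorem 3.** *Suppose that the chain has an atom with $\mathbb E_A\tau^2<\infty$, and that the weights are as in Theorem 2(b). Let $\mathscr F$ be a countable class of symmetric canonical kernels. Assume that (3) holds for some envelope $F$ with $\mathbb E\,\omega_F(B_1,\dots,B_m)^2<\infty$. Then*
$$T_n^*\rightsquigarrow_*\{\mathbb K_m^B(\omega_h):h\in\mathscr F\},$$
*where $\mathbb K_m^B$ is the $m$-fold Wiener–Itô integral with respect to the Brownian bridge of the block law.*

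**Remark 2.** The limit in Theorem 3 is centered, whereas $Z$ need not be. Let $E=\{-1,1\}$, and let the chain keep its state with probability $(1+\varrho)/2$, where $0<|\varrho|<1$. Take $m=r=2$ and $h(x,y)=xy$. With $\sigma^2=(1+\varrho)/(1-\varrho)$ and $G$ standard normal, the limit of $Z_n(h)$ and of $Z_n^*(h)$ is $\sigma^2G^2-1$. The limit of $T_n^*(h)/\alpha$ is $\sigma^2(G^2-1)$. The first law has nonzero mean, so no rescaling of a homogeneous chaos equals it. Thus a conclusion of the form given in [17] does not yield consistency, even for a two-state chain.

### 4.1. Bootstrap Weights Examples

Theorem 2(a) covers, after standardization, multinomial weights, Dirichlet weights and i.i.d. multipliers with arbitrarily heavy tails. It also covers the deletion of $d$ randomly chosen blocks, for any $1\le d<N$. It therefore includes versions of the nonoverlapping block method, the block jackknife and subsampling [25–27].

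Theorem 2(b) covers multinomial and Bayesian weights, and i.i.d. multipliers with finite positive variance. It covers the delete-$d$ jackknife whenever $\min(d,N-d)\to\infty$, because then $\max_jw_j^2\le1/\min(d,N-d)\to0$.

## 5. Applications

In these examples, the chain is as in Section 2.1 and $\sum\beta_k<\infty$.

**Example 1** (Symmetry test). Let $E=\mathbb R$, and let $K$ be an even function of bounded variation. The kernels
$$h_\lambda(x,y)=K\big((x-y)/\lambda\big)-K\big((x+y)/\lambda\big),\qquad\lambda\in\mathbb Q\cap(0,\infty),$$
form a bounded class of VC type [2]. They are canonical if $\mu$ is symmetric. Theorem 2 with $m=r=2$ then estimates the null law of $\sup_\lambda n|U_n(h_\lambda)|$.

**Example 2** (Kendall's tau). On $E=\mathbb R^p$, take the kernels $\operatorname{sgn}\langle u,x-y\rangle\operatorname{sgn}\langle v,x-y\rangle$ with $u,v\in\mathbb Q^p$. With $r=1$, the bootstrap is valid simultaneously for Kendall's coefficients of all these pairs of projections.

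## 6. Conclusions

Retaining the within-block terms makes the exchangeably weighted bootstrap consistent for Markov *U*-processes of every prescribed degeneracy. The dependence condition is the same at every order, and it is sharp for bounded classes on atomic chains. Theorems 1 and 2 require a product envelope, so they exclude kernels that are singular on the diagonal. We have not attempted to lower the entropy exponent or to obtain rates.

## 7. Mathematical Development

Let $S$ be a countably generated measurable space, and write $\|\nu\|_{\mathcal H}=\sup_{h\in\mathcal H}|\nu(h)|$. Constants $C$ may change from line to line.

An *entropy bound* is a nonincreasing function $H:(0,1]\to[1,\infty)$ for which $J(x)=\int_0^xH^{m/2}$ is finite. An *$H$-class* is a countable class of measurable functions bounded by one, with $\log\mathcal N(\varepsilon,\mathcal H,L_2(Q))\le H(\varepsilon)$ for all probabilities $Q$.

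A bound for finitely supported $Q$ extends to all $Q$ after halving the radius, since a finite separated set stays separated under a large empirical sample. By Jensen's inequality, integrating some arguments against a probability preserves $H$-classes. Squares form an $H(\cdot/2)$-class. Sums and differences form multiples of $H'$-classes, for another entropy bound $H'$.

We use two standard inequalities ([3], Sections 3.2 and 5.1). For Rademacher variables $\epsilon_s$ and $p\ge2$, Bonami's inequality gives
$$\Big\|\sum_{s_1,\dots,s_i\text{ distinct}}c_{\mathbf s}\,\epsilon_{s_1}\cdots\epsilon_{s_i}\Big\|_p\le C_i\,p^{i/2}\Big(\sum c_{\mathbf s}^2\Big)^{1/2}.\tag{7}$$
If a linear process satisfies $\|T(h)\|_p\le p^{m/2}\|h\|$ for all $p\ge2$ and some seminorm $\|\cdot\|$, chaining gives
$$\mathbb E\sup_{\mathcal H}|T|\le C_m\int_0^{\sup_{\mathcal H}\|h\|}\{1+\log\mathcal N(\varepsilon,\mathcal H,\|\cdot\|)\}^{m/2}d\varepsilon.\tag{8}$$
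Finally, a polynomial map $\Phi$ of degree at most $m$ satisfies
$$\Phi(x_0+\dots+x_m)=\sum_{\mathcal C\subsetneq\{0,\dots,m\}}(-1)^{m-|\mathcal C|}\,\Phi\Big(\sum_{c\in\mathcal C}x_c\Big).\tag{9}$$
Indeed, each monomial omits some $x_c$, so the alternating sum over all subsets vanishes.

**Definition 1.** *A sequence $(\nu_n)$ of random finite signed measures on $S$ is* tame *if, for each $1\le q\le m$, there is a finite measure $Q$ on $S^q$ with the following property. For every entropy bound $H$ and every $\eta>0$, there is $\delta>0$ such that*
$$\limsup_n\mathbb P\big(\|\nu_n^{\otimes q}\|_{\mathcal H}>\eta\big)\le\eta$$
*for every $H$-class $\mathcal H$ on $S^q$ with $\sup_{\mathcal H}Q(h^2)\le\delta$.*

Applying the definition to small multiples of a class shows that $\|\nu_n^{\otimes q}\|_{\mathcal H}=O_{\mathbb P}(1)$ for every $H$-class.

### 7.1. Predictable Transforms of Independent Random Measures

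Let $\zeta=(\zeta_s)$ be a finite sequence of independent variables. Let $D_s$ be a signed measure on $S$ depending measurably on $\zeta_s$, and let $v_s\in[-1,1]$ be a function of $(\zeta_{s'})_{s'<s}$. Put
$$M=\sum_sv_s(D_s-\mathbb ED_s).\tag{10}$$
Let $R$ be a signed measure depending on the whole of $\zeta$, with $|R|\le\rho$ for a deterministic finite measure $\rho$. With $D_s'$ computed from an independent copy $\zeta'$, set
$$\lambda_s=|D_s|+|D_s'|+\mathbb E|D_s|,\qquad\Pi=\sum_s\lambda_s\otimes\lambda_s,\qquad\Sigma=\|\Pi\|.$$
Let $\Pi_1=\sum_s\|\lambda_s\|\lambda_s$ be the marginal of $\Pi$.

A *pattern* $\varpi$ assigns some of the coordinates $1,\dots,q$ to $R$ and partitions the others into groups. Let $i$ be the number of singleton groups. Let $\kappa_\varpi$ be the product of one factor $\rho$ for each $R$-coordinate and one factor $\sum_s\lambda_s^{\otimes k}$ for each group of size $k\ge2$. An empty product has mass one. Put $Q_\varpi=\Pi_1^{\otimes i}\otimes\kappa_\varpi$, with the coordinates in their original order. Then
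$$\big(\|\kappa_\varpi\|\,\|Q_\varpi\|\big)^{1/2}=\|\kappa_\varpi\|\,\Sigma^{i/2}\le(\|\rho\|+\Sigma^{1/2})^q.\tag{11}$$

**Lemma 1.** *Suppose that the $\|D_s\|$ are bounded. For $q\le m$, every $H$-class $\mathcal H$ on $S^q$ and $0<x\le1$,*
$$\mathbb E\|(M+R)^{\otimes q}\|_{\mathcal H}\le C_mJ(x)\,\mathbb E(\|\rho\|+\Sigma^{1/2})^q+\frac{C_mJ(1)}x\sum_\varpi\mathbb E\Big[\Big(\|\kappa_\varpi\|\sup_{\mathcal H}Q_\varpi(h^2)\Big)^{1/2}\Big].\tag{12}$$
*In particular,*
$$\mathbb E\|M^{\otimes q}\|_{\mathcal H}\le C_mJ(1)\,\mathbb E\Sigma^{q/2}.\tag{13}$$

**Proof.** Expand the tensor power. Group the terms according to which coordinates carry $R$ and which carry equal indices $s$. Up to the order of coordinates, the pattern $\varpi$ contributes
$$T=\sum_{\mathbf t}\sum_{\mathbf s}\Big(\bigotimes_{l=1}^iv_{s_l}(D_{s_l}-\mathbb ED_{s_l})\Big)\otimes W_{\mathbf t}.$$
Here $\mathbf t$ lists the indices of the larger groups, and all entries of $(\mathbf s,\mathbf t)$ are distinct. The measure $W_{\mathbf t}$ is the product of the factors $R$ and $\{v_t(D_t-\mathbb ED_t)\}^{\otimes k}$. Replacing these by $\rho$ and $\lambda_t^{\otimes k}$ gives measures $\kappa_{\mathbf t}\ge|W_{\mathbf t}|$ with $\sum_{\mathbf t}\kappa_{\mathbf t}\le\kappa_\varpi$.

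Define $\widetilde T$ by replacing $\mathbb ED_{s_l}$ with $D'_{s_l}$ in the singleton factors. The $s_l$ are distinct, so $T=\mathbb E(\widetilde T\mid\zeta)$. Hence $\mathbb E\|T\|_{\mathcal H}\le\mathbb E\|\widetilde T\|_{\mathcal H}$.

Realize $(\zeta_s,\zeta_s')$ as $(\zeta_s^{\epsilon_s},\zeta_s^{-\epsilon_s})$, where $\zeta^+,\zeta^-$ are independent copies of $\zeta$ and the $\epsilon_s$ are independent signs. Condition on $(\zeta^+,\zeta^-)$. This fixes $\lambda_s$ and $\kappa_{\mathbf t}$. Moreover, $D_s-D_s'=\epsilon_s\Delta_s$, where $\Delta_s$ is fixed and $|\Delta_s|\le\lambda_s$.

The variables $d_s=v_s\epsilon_s$ are martingale differences in $[-1,1]$. A convex function $\varphi$ satisfies $\varphi(d)\le\frac{1+d}2\varphi(1)+\frac{1-d}2\varphi(-1)$. Applying this from the last coordinate to the first shows that the expectation of a separately convex function of $(d_s)$ is at most its expectation under independent signs. Thus (7) also holds for $(d_s)$.

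With $\Delta_{\mathbf s}=\bigotimes_l\Delta_{s_l}$, we have
$$|\widetilde T(h)|\le\sum_{\mathbf t}\int\Big|\sum_{\mathbf s}d_{s_1}\cdots d_{s_i}\,\Delta_{\mathbf s}\big(h(\cdot,y)\big)\Big|\,\kappa_{\mathbf t}(dy).$$
Also $\sum_{\mathbf s}\Delta_{\mathbf s}(g)^2\le\Pi_1^{\otimes i}(g^2)$. Minkowski's inequality, (7) and the Cauchy–Schwarz inequality now give, conditionally,
$$\|\widetilde T(h)\|_p\le Cp^{m/2}\big(\|\kappa_\varpi\|\,Q_\varpi(h^2)\big)^{1/2}.$$
By (8), the conditional expected supremum is at most $C(\|\kappa_\varpi\|\|Q_\varpi\|)^{1/2}J(\sigma)$, where $\sigma^2=\sup_{\mathcal H}Q_\varpi(h^2)/\|Q_\varpi\|$. The bound $J(\sigma)\le J(x)+J(1)\sigma/x$ and (11) give (12). Taking $x=1$ and $\rho=0$ gives (13). ∎

**Lemma 2.** *Let $\nu_n=M_n+R_n+e_n$. Here $M_n$ has the form (10), with ingredients depending on $n$, $R_n$ is a function of the same $\zeta$, and $e_n$ is deterministic with $\|e_n\|\to0$. Suppose that, for fixed finite measures $\bar\Pi$ and $\rho$:*

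*(a) $\sum_s\{\mathbb E(|D_s|\otimes|D_s|)+\mathbb E|D_s|\otimes\mathbb E|D_s|\}\le\bar\Pi$;*

*(b) $\sum_s\mathbb E[\|D_s\|^2;\|D_s\|>\varepsilon]\to0$ for every $\varepsilon>0$;*

*(c) $|R_n|\le\Theta_n\rho$, where $\Theta_n$ is a function of $\zeta$ and $\mathbb E\Theta_n^2\le1$.*

*Then $(\nu_n)$ is tame. The choices of $Q$ and $\delta$ depend on the sequence only through $\bar\Pi$ and $\rho$.*

**Proof.** Choose $\varepsilon_n\to0$ with $\varepsilon_n^{-2}\sum_s\mathbb E[\|D_s\|^2;\|D_s\|>\varepsilon_n]\to0$. Replace $D_s$ by $D_s\mathbb 1\{\|D_s\|\le\varepsilon_n\}$, keeping the same $v_s$. With probability tending to one, this changes only the centering. The change is dominated by $\sum_s\mathbb E[|D_s|;\|D_s\|>\varepsilon_n]$, whose mass tends to zero.

Fix $K\ge1$ with $K^{-2}\le\eta/2$, and replace $R_n$ by $R_n\mathbb 1\{\Theta_n\le K\}$. This matters with probability at most $\eta/2$. Lemma 1 now applies with a dominating measure $\rho_n=K\rho+\rho_n'$, where $\|\rho_n'\|\to0$.

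We have $\|\lambda_s\|\le3\varepsilon_n$ and $\mathbb E\Pi\le7\bar\Pi$. So $\Sigma$ is a sum of independent, uniformly bounded, nonnegative variables with bounded total mean. All its moments are therefore bounded. Since $\sum_s\|\lambda_s\|^k\le(3\varepsilon_n)^{k-2}\Sigma$, patterns with a group of size $k\ge3$ contribute $o(1)$ to the sum in (12).

For every other pattern, adding a dummy argument for each singleton gives
$$Q_\varpi(h^2)=(\Pi^{\otimes l}\otimes\rho_n^{\otimes j})(h^2),\qquad l+j\le q.$$
Substitute $\Pi=\mathbb E\Pi+(\Pi-\mathbb E\Pi)$ and expand. In a term with at least one centered factor, first integrate out the deterministic factors. This leaves a bounded multiple of an $H(\cdot/2)$-class. Apply (13) on the space $S^2$, to the independent measures $\lambda_s\otimes\lambda_s$ with multipliers equal to one. The quantity playing the role of $\Sigma$ is at most $27\varepsilon_n^2(\Sigma+\Sigma'+\mathbb E\Sigma)$, where $\Sigma'$ is a copy of $\Sigma$. Hence the expected supremum of each such term tends to zero.

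Let $Q$ be the sum, over these patterns, of the measures $\bar\Pi^{\otimes l}\otimes\rho^{\otimes j}$ with the dummy arguments integrated out. We have shown that
$$\limsup_n\mathbb E\sup_{\mathcal H}Q_\varpi(h^2)\le(7K)^q\sup_{\mathcal H}Q(h^2).$$
By the Cauchy–Schwarz inequality, the upper limit of (12) is at most $C\{J(x)+J(1)\sqrt\delta/x\}$. The constant depends only on $m$, $K$, $\|\bar\Pi\|$ and $\|\rho\|$. Choose $x$ and then $\delta$ to make this at most $\eta^2/2$, and apply Markov's inequality. ∎

### 7.2. Weighted Occupation Measures

Let $(u_t)$ be i.i.d. uniform marks, independent of the chain and the weights. On $S=E\times[0,1]$, put
$$\chi_t=V(X_t)\,\delta_{(X_t,u_t)},\qquad\bar\mu=(V\mu)\otimes\mathrm{Leb},\qquad\nu^a=\sum_{t\ge1}a_t(\chi_t-\bar\mu).$$

**Proposition 2.** *Assume (C.1). Let $a=a^{(n)}$ be supported in $\{1,\dots,n\}$ and independent of the marked chain. If $|a|_2\le1$ and $|a|_\infty\to0$ in probability, then $(\nu^a)$ is tame.*

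**Proof.** The choices of $Q$ and $\delta$ below do not depend on $a$. By conditioning, passing to subsequences and applying Fatou's lemma, we may therefore take $a$ deterministic.

*Step 1: deleting stretches of time.* By the existence of small sets ([20], Theorem 5.2.2), there are a set $E_0$ with $\mu(E_0)>0$, an integer $m_0$, a number $\varepsilon_0\in(0,1)$ and a probability $\psi$ such that $P^{m_0}(x,\cdot)\ge\varepsilon_0\psi$ for $x\in E_0$.

Cut time into stretches of length $m_0$, and color them cyclically with $m+1$ colors. By (9), it suffices to treat weights that vanish on one color. The other times form windows of length $mm_0$ separated by gaps of length $m_0$, apart from a finite initial piece.

The observations in successive windows form a Markov chain. If a window ends in $E_0$, the law of the first entry of the next window dominates $\varepsilon_0\psi P$. This is a one-step minorization, so the Nummelin splitting ([20], Chapter 5) gives a chain $(\check X_i)$ with an atom $\check A$. Given the past and the current window, the split chain is in $\check A$ with probability $\varepsilon_0\mathbb 1_{E_0}(\text{last entry})$. In that case the next window starts with law $\psi P$.

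Skeletons of $X$ are Harris recurrent, so $\check A$ is reached almost surely. Let $\pi$ be the invariant law of the split chain, and put $\check\alpha=1/\pi(\check A)=1/\{\varepsilon_0\mu(E_0)\}$. Invariance of $\mu$ gives $\psi P\le\check\alpha\mu$.

Let $\check V$ be the sum of $V$ over a window. We claim that
$$\sum_{k\ge0}\big|\operatorname{Cov}_\pi\big(f(\check X_0),g(\check X_k)\big)\big|<\infty\qquad\text{for }f,g\in\{\check V,\mathbb 1_{\check A}\}.\tag{14}$$
For $k\ge1$, the variable $\mathbb 1_{\check A}(\check X_k)$ may be replaced by $\varepsilon_0\mathbb 1_{E_0}$ evaluated at the last entry of window $k$. The variable $\mathbb 1_{\check A}(\check X_0)$ may be replaced by the function $\check\alpha^{-1}d(\psi P)/d\mu\le1$ evaluated at the first entry of window 1. Each covariance then becomes a sum of at most $(mm_0)^2$ covariances of functions of single observations, each bounded by $V$. Thus (C.1) gives (14).

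*Step 2: one excursion for each time.* Condition on the marked trajectory up to the first visit to $\check A$. Its contribution to $\nu^a$ is a fixed measure $e_n$ with $\|e_n\|\to0$. This conditioning is removed at the end by Fatou's lemma. Number the later windows $1,2,\dots$, and let $a_{i,l}$ be the weight of entry $l$ of window $i$.

Let $\zeta_0,\zeta_1,\dots$ be i.i.d. marked excursions from $\check A$, with lengths $\tau(\zeta_s)$. Put $v_s=0$ for $s<0$ and $v_0=1$. For $s>0$, put $v_s=1$ if $v_{s'}=1$ and $s'+\tau(\zeta_{s'})=s$ for some $s'<s$, and put $v_s=0$ otherwise. Then $v_s$ depends only on $(\zeta_{s'})_{s'<s}$. The excursions with $v_s=1$ are therefore i.i.d., and their concatenation has the law of the chain started from $\check A$.

For an excursion $z$, let $\chi_{k,l}(z)$ be the measure $\chi$ at entry $l$ of its $k$th window. Set it to zero for $k>\tau(z)$. Put $\bar\chi=\sum_{k,l}\chi_{k,l}$ and $p_{k,l}=\mathbb E\chi_{k,l}$. Kac's formula gives $\sum_kp_{k,l}=\check\alpha\bar\mu$ for each $l$. By (14) and Lemma A1, $\mathbb E\|\bar\chi\|^2<\infty$.

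Define $D_s(z)=\sum_{k,l}a_{s+k,l}\chi_{k,l}(z)$ and $D_s=D_s(\zeta_s)$. Only finitely many $D_s$ are nonzero. We have the exact decomposition
$$\nu^a=e_n+\sum_{s\ge0}v_s(D_s-\mathbb ED_s)+\sum_{k,l}\Xi_{k,l}\,p_{k,l},\qquad\Xi_{k,l}=\sum_{i\ge1}a_{i,l}\big(v_{i-k}-\check\alpha^{-1}\big).$$

*Step 3: the hypotheses of Lemma 2.* Since $\sum_s|a_{s+k,l}\,a_{s+k',l'}|\le1$, any two excursions $z,z'$ satisfy
$$\sum_s|D_s(z)|\otimes|D_s(z')|\le\bar\chi(z)\otimes\bar\chi(z'),\qquad\|D_s(z)\|\le|a|_\infty\|\bar\chi(z)\|.$$
The $\zeta_s$ are identically distributed, so (a) holds with $\bar\Pi=\mathbb E(\bar\chi\otimes\bar\chi)+\mathbb E\bar\chi\otimes\mathbb E\bar\chi$. The sum in (b) is at most $\mathbb E[\|\bar\chi\|^2;\,|a|_\infty\|\bar\chi\|>\varepsilon]$, which tends to zero.

The terms $i<k$ of $\Xi_{k,l}$ have a sum of absolute value at most $k$. For the terms $i\ge k$, the law started from $\check A$ is dominated by $\check\alpha$ times the stationary law. By (14), their sum has a second moment bounded uniformly in $k$, $l$ and $a$. Since $\sum k^{-2}<\infty$, the variable $\Theta=\sup_{k,l}|\Xi_{k,l}|/k$ satisfies $\mathbb E\Theta^2\le C$.

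The remainder is dominated by $\Theta\sum_{k,l}kp_{k,l}$, and the measure $\sum_{k,l}kp_{k,l}$ has mass at most $\mathbb E\|\bar\chi\|^2$. After rescaling, this gives (c). ∎

Regenerative blocks require control of their random number.

**Lemma 3.** *Suppose that the chain has an atom with $\mathbb E_A\tau^2<\infty$.*

*(i) Fix a residue $c$ modulo $m+1$. Let $\mathcal B_N$ be events determined by the weights and by the marked blocks $B_j$ with $j\le N$ and $j\not\equiv c$. For each $\eta>0$ there is a constant $K$, not depending on the events, such that*
$$\limsup_n\mathbb P(\mathcal B_{l_n})\le\eta+K\limsup_N\mathbb P(\mathcal B_N).$$

*(ii) Let $Y_j$ be centered signed measures obtained by applying a fixed measurable map to the marked blocks, with $\mathbb E\|Y_1\|^2<\infty$. Let the coefficient vectors $c^{(N)}$ be functions of the weights, with $|c^{(N)}|_2\le1$ and $|c^{(N)}|_\infty\to0$ in probability. Then $\sum_{j\le l_n}c_j^{(l_n)}Y_j$ is tame.*

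**Proof.** (i) If $\tau$ is constant, then $l_n$ is independent of the blocks and the claim is immediate. Otherwise, by the Kolmogorov–Rogozin inequality [28], a sum of $k$ independent copies of $\tau$ takes any given value with probability at most $Ck^{-1/2}$.

We have $\{l_n=N\}=\{T_N\le n<T_N+\tau_{N+1}\}$. Condition on $T_0$, on $\tau_{N+1}$ and on the variables determining $\mathcal B_N$. The sum of the omitted lengths, of which there are at least $\lfloor N/(m+1)\rfloor$, must then lie in a set of $\tau_{N+1}$ integers. Hence
$$\mathbb P(\mathcal B_N,\ l_n=N)\le C\alpha N^{-1/2}\,\mathbb P(\mathcal B_N).$$
By the renewal central limit theorem, there is $K'$ with $\limsup_n\mathbb P(|l_n-n/\alpha|>K'\sqrt n)\le\eta$. Summing over $|N-n/\alpha|\le K'\sqrt n$ proves the claim.

(ii) By (9), we may assume that the coefficients vanish on one residue class. For deterministic $N\to\infty$, condition on the coefficients as in Proposition 2. Lemma 2 then applies with $D_j=c_jY_j$, $v_j=1$ and no remainder. Part (i) transfers tameness to $N=l_n$. ∎

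### 7.3. From Linear Statistics to Tensor Powers

Let $\widetilde\Gamma$ be a finite signed measure on $S^2$ that is symmetric and positive semidefinite. Construct $\widetilde{\mathbb G}$ and $\widetilde{\mathbb K}_j$ from it as in Section 2.5, with $V=1$. For bounded $g$ on $S^q$, put
$$\mathcal Z(g)=\sum_{\mathfrak p}\widetilde{\mathbb K}_{q-2|\mathfrak p|}(\operatorname{tr}_{\mathfrak p}g).$$
The sum runs over all collections $\mathfrak p$ of disjoint pairs of coordinates, and $\operatorname{tr}_{\mathfrak p}$ integrates these pairs against $\widetilde\Gamma$. Wick's formula [21] states that $\mathcal Z(f_1\otimes\dots\otimes f_q)=\prod_i\widetilde{\mathbb G}(f_i)$. By (4) and the Cauchy–Schwarz inequality, $\mathbb E\mathcal Z(g)^2\le Q'(g^2)$ for some finite measure $Q'$.

**Lemma 4.** *Let $(\nu_n)$ be tame, and suppose that $\nu_n(f)$ converges in law to $\widetilde{\mathbb G}(f)$ for every bounded measurable $f$. Let $\mathcal G$ be a multiple of an $H$-class on $S^q$, where $q\le m$. Then $\nu_n^{\otimes q}$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight version of $\mathcal Z$. If the scalar convergence holds conditionally on the data, in probability, then $\nu_n^{\otimes q}\rightsquigarrow_*\mathcal Z$.*

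**Proof.** Enlarge the measure $Q$ of Definition 1 so that $Q\ge Q'$. Call a linear combination of indicators of measurable rectangles a step function. Joint convergence on step functions follows from the Cramér–Wold device and Wick's formula.

Every bounded function is an $L_2(Q)$ limit of uniformly bounded step functions. Tameness for one-element classes therefore gives finite-dimensional convergence on $\mathcal G$. Tameness for differences gives asymptotic equicontinuity in $L_2(Q)$, and $\mathcal G$ is totally bounded in that seminorm. These three properties imply weak convergence to a tight limit with uniformly continuous paths ([29], Section 1.5).

For the conditional statement, take a fine finite net of $\mathcal G$ and approximate its points by step functions. Given $\eta>0$, this yields a map $g\mapsto g^\eta$ with finitely many values, all of them step functions, such that
$$\limsup_n\mathbb E\Big[2\wedge\sup_{\mathcal G}|\nu_n^{\otimes q}(g-g^\eta)|\Big]+\mathbb E\Big[2\wedge\sup_{\mathcal G}|\mathcal Z(g-g^\eta)|\Big]\le\eta.$$
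The process $g\mapsto\nu_n^{\otimes q}(g^\eta)$ is a fixed continuous function of finitely many linear statistics, so it converges conditionally. The triangle inequality and Markov's inequality finish the proof. ∎

### 7.4. Proofs of the Theorems

For Theorems 1 and 2, we may subtract $\mu^m(h)$ from each kernel. This changes none of $Z_n$, $Z_n^*$ and $Z$, so we assume that $\mu^m(h)=0$ on $\mathscr F$. For a function $g$ on $E^k$, define on $S^k$
$$g^\circ=\frac{g(x_1,\dots,x_k)}{V(x_1)\cdots V(x_k)}\,\mathbb 1\{u_1,\dots,u_k\text{ are distinct}\}.$$
By (C.2), $\{h^\circ:h\in\mathscr F\cup\{1\}\}$ is a multiple of an $H$-class. To see this, apply (3) to measures reweighted by $F^{-2}$, and note that the subtracted constants are bounded. Integrating $m-k$ arguments of $h^\circ$ against $\bar\mu$ gives $h_k^\circ$, so the same holds for the classes $\{h_k^\circ\}$.

Let $\widetilde\Gamma$ be the sum, over all lags $k\in\mathbb Z$, of the stationary covariance measures $\mathbb E_\mu(\chi_0\otimes\chi_k)-\bar\mu^{\otimes2}$. Negative lags are defined by transposition. This measure is finite by (C.1). We have
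$$\binom mr\mathcal Z(h_r^\circ)=Z(h),\qquad\text{with }\mathbb G(f)=\widetilde{\mathbb G}(f/V).\tag{15}$$
Indeed, $\mathbb E_\mu(\chi_0\otimes\chi_0)$ is carried by pairs with equal marks, and $\bar\mu^{\otimes2}$ annihilates $h_r^\circ$ by (C.3). So only the nonzero lags contribute to the traces, and they give $\Lambda$. In the remaining arguments, the marks are distinct almost everywhere for the measure in (4). Counting the collections of $k$ pairs gives (5).

**Proof of Theorem 1.** Take $a_t=n^{-1/2}\mathbb 1\{1\le t\le n\}$ and $\nu_n=\nu^a$. The marks are almost surely distinct, and $h_k=0$ for $k<r$. Hence
$$n^{-m}\sum_{\mathbf t\in I_n^m}h(X_{t_1},\dots,X_{t_m})=(\bar\mu+n^{-1/2}\nu_n)^{\otimes m}(h^\circ)=\sum_{k=r}^m\binom mkn^{-k/2}\nu_n^{\otimes k}(h_k^\circ).$$
Proposition 2 gives $Z_n(h)=\binom mr\nu_n^{\otimes r}(h_r^\circ)+o_{\mathbb P}(1)$, uniformly on $\mathscr F$. Lemma A2, Lemma 4 and (15) complete the proof. ∎

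**Proof of Theorem 2.**

*Step 1: reduction to one tensor power.* In case (a), put
$$\nu^w=\nu^a,\qquad\nu^1=(n')^{-1/2}\sum_{t\le n'}(\chi_t-\bar\mu).$$
In case (b), let $Y_j$ be the sum of $\chi_t-\bar\mu$ over block $j$, and put
$$\nu^w=\sum_{j\le N}w_jY_j,\qquad\nu^1=N^{-1/2}\sum_{j\le N}Y_j.$$
The $Y_j$ are centered by Kac's formula, and $\mathbb E\|Y_1\|^2<\infty$ by Proposition 1.

By Proposition 2 or Lemma 3, $x\nu^w+y\nu^1$ is tame whenever $|x|+|y|\le1$. For symmetric $g$, the value $\{(\nu^w)^{\otimes i}\otimes(\nu^1)^{\otimes j}\}(g)$ is a multiple of a coefficient of the polynomial $(x\nu^w+y\nu^1)^{\otimes(i+j)}(g)$. It is thus a fixed linear combination of finitely many values of this polynomial. Consequently,
$$\sup_{h\in\mathscr F\cup\{1\}}\big|\{(\nu^w)^{\otimes i}\otimes(\nu^1)^{\otimes j}\}(h_{i+j}^\circ)\big|=O_{\mathbb P}(1),\qquad i+j\le m.\tag{16}$$

Since $\sum_ta_t=0$, definition (6) reads, almost surely,
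$$Z_n^*(h)=\binom mr\big\{(x_n\nu^w+y_n\nu^1)^{\otimes r}\otimes(\bar\mu+z_n\nu^1)^{\otimes(m-r)}\big\}\big(h^\circ-U_n(h)1^\circ\big).$$
In case (a), $x_n=1$, $y_n=0$ and $z_n=(n')^{-1/2}$. In case (b),
$$x_n=(N/n')^{1/2}\to\alpha^{-1/2},\qquad y_n=-x_n\sqrt N\,\bar w,\qquad z_n=\sqrt N/n'\to0.$$
By (2), $\sum_j\tau_jw_j=O_{\mathbb P}(1)$, so $y_n\to0$ in probability. Theorem 1 gives $\sup_{\mathscr F}|U_n(h)|=o_{\mathbb P}(1)$. With $x_\infty=\lim x_n$, expansion and (16) yield
$$\sup_{\mathscr F}\Big|Z_n^*(h)-\binom mr(x_\infty\nu^w)^{\otimes r}(h_r^\circ)\Big|=o_{\mathbb P}(1).$$
The statistic $Z_n^*$ does not depend on the marks, so we may include them in the data. By Lemma 4 and (15), it remains to prove that $x_\infty\nu^w(f)$ is conditionally asymptotically normal with variance $\sigma^2=\widetilde\Gamma(f\otimes f)$, for each bounded $f$.

*Step 2: case (a).* We use the two-copy argument of [30]. Let $w'$ be an independent copy of $w$, with corresponding vector $a'$. Every realization satisfies
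$$|a|_2=1,\qquad|a|_\infty\le b_n^{-1/2},\qquad\sum_t(a_{t+1}-a_t)^2\le4/b_n.$$
By (2), $\mathbb E(\sum_jw_jw_j')^2=1/(N-1)$. Hence $|a-a'|_2^2\to2$ in probability.

Put $\phi_n=\mathbb E^*e^{i\nu^a(f)}$. Condition on the weights and apply Lemma A2 to $a$ and to $a-a'$. This gives
$$\mathbb E\phi_n\to e^{-\sigma^2/2},\qquad\mathbb E|\phi_n|^2=\mathbb Ee^{i\nu^{a-a'}(f)}\to e^{-\sigma^2}.$$
Thus $\phi_n\to e^{-\sigma^2/2}$ in $L_2$. The same holds for every multiple of $f$, which proves the claim.

*Step 3: case (b).* We use the permutation central limit theorem ([29], Lemma 3.6.15). Let $y_1,y_2,\dots$ be real numbers whose empirical variance tends to $s^2$ and whose centered squares are uniformly integrable under the empirical laws. If $\max_j|w_j|\to0$ in probability, the theorem states that $\sum_jw_jy_j$ is asymptotically normal with mean zero and variance $s^2$.

By the strong law, this applies almost surely to $y_j=Y_j(f)$. It therefore also applies along $N=l_n\to\infty$. Finally, $\operatorname{Var}Y_1(f)/\alpha=\sigma^2$. Indeed, both numbers are the limiting variance of $n^{-1/2}\sum_{t\le n}(\chi_t-\bar\mu)(f)$, by the regenerative central limit theorem ([20], Theorem 17.2.2) and by Lemma A2, respectively. ∎

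**Proof of Theorem 3.** Let $\mathbb L$ be the block law. By Kac's formula, $\omega_h$ is $\mathbb L$-canonical.

We first transfer the entropy condition to blocks, in the spirit of [7,31]. With the convention $0/0=0$, we have $\omega_{h-g}^2\le\omega_F\,\omega_{(h-g)^2/F}$. For a finitely supported $Q$ on $m$-tuples of blocks, put
$$Q'=\int\omega_F(\mathbf b)\sum_{\mathbf x\in b_1\times\dots\times b_m,\ F(\mathbf x)>0}\frac{\delta_{\mathbf x}}{F(\mathbf x)}\;Q(d\mathbf b).$$
Then $Q(\omega_{h-g}^2)\le Q'((h-g)^2)$ and $Q(\omega_F^2)=Q'(F^2)$. So $\{\omega_h\}$ satisfies (3) with envelope $\omega_F$.

Let $\mathsf pg(\mathbf b)=\{\bigotimes_i(\delta_{b_i}-\mathbb L)\}(g)$ be the Hoeffding projection. Write $\omega_h=\mathsf pg_h'+\mathsf pg_h''$, where $g_h'=\omega_h\mathbb 1\{\omega_F\le K\}$ and $g_h''=\omega_h-g_h'$.

The class $\{\mathsf pg_h'\}$ is canonical and is a multiple of an $H$-class. Work on the block space with $V=1$ and one uniform mark $u_j$ per block. The part of $T_n^*$ coming from this class equals $\nu^{\otimes m}((\mathsf pg_h')^\circ)$, where
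$$\nu=\sum_{j\le l_n}w_j\big(\delta_{(B_j,u_j)}-\mathbb L\otimes\mathrm{Leb}\big).$$
Lemma 3, the permutation central limit theorem and Lemma 4 apply. The blocks are independent, so the traces in (15) vanish. The conditional limit is $\mathbb K_m^B(\mathsf pg_h')$.

For the remainder, fix $N$ and coefficients with $|c|_2\le1$. The sum
$$\sum_{\mathbf j\in I_N^m}c_{j_1}\cdots c_{j_m}\,\mathsf pg_h''(B_{j_1},\dots,B_{j_m})$$
is the all-singleton term in the proof of Lemma 1, with $D_j=c_j\delta_{B_j}$, evaluated at $g_h''$. By (7), its symmetrization has conditional $L_p$ increments at most $Cp^{m/2}$ times the $L_2(\widehat Q)$ distance, where
$$\widehat Q=\sum_{\mathbf j\in I_N^m}\bigotimes_ic_{j_i}^2\big(\delta_{B_{j_i}}+\delta_{B'_{j_i}}\big).$$
By (8) and Jensen's inequality, its expected supremum is at most $C\varepsilon_K$, with $\varepsilon_K=\|\omega_F\mathbb 1\{\omega_F>K\}\|_{L_2(\mathbb L^m)}\to0$.

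This sum is a polynomial of degree $m$ in $c$. So (9) and Lemma 3(i) show that the remainder at $N=l_n$ tends to zero in probability, as $n\to\infty$ and then $K\to\infty$. Gaussian hypercontractivity [21] and (8) also give $\mathbb E\sup_h|\mathbb K_m^B(\mathsf pg_h'')|\le C\varepsilon_K$. Letting $K\to\infty$ completes the proof. ∎

## Appendix A

**Lemma A1.** *Let $\check X$ be a positive Harris chain with invariant law $\pi$ and atom $\check A$. If $\check V\ge1$ is in $L_2(\pi)$ and (14) holds, then $\mathbb E_{\check A}\big(\sum_{k=1}^\tau\check V(\check X_k)\big)^2<\infty$.*

**Proof.** Write $g_k=g(\check X_k)$. Put $\sigma=\min\{k\ge0:\check X_k\in\check A\}$ and $\varphi(z)=\mathbb E_\pi[\check V_0z^\sigma]$. For $0<z<1$ and $g\in\{\check V,\mathbb 1_{\check A}\}$, the strong Markov property gives
$$\sum_{k\ge0}z^k\mathbb E_\pi[\check V_0g_k]=\mathbb E_\pi\Big[\check V_0\sum_{k=0}^\sigma z^kg_k\Big]+\varphi(z)\sum_{k\ge1}z^k\mathbb E_{\check A}g_k.$$
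By (14), as $z\uparrow1$ the left side is $\pi(\check V)\pi(g)/(1-z)+O(1)$, and the last series is $\pi(g)/(1-z)+O(1)$. Therefore
$$\mathbb E_\pi\Big[\check V_0\sum_{k=0}^\sigma z^kg_k\Big]=\pi(g)\,\frac{\pi(\check V)-\varphi(z)}{1-z}+O(1).$$
For $g=\mathbb 1_{\check A}$, the left side equals $\varphi(z)\le\pi(\check V)$, so the quotient is bounded. Taking $g=\check V$ then gives $\mathbb E_\pi[\check V_0\sum_{k\le\sigma}\check V_k]<\infty$. By Kac's formula,
$$\mathbb E_\pi\Big[\check V_0\sum_{k=0}^\sigma\check V_k\Big]=\pi(\check A)\,\mathbb E_{\check A}\sum_{1\le i\le k\le\tau}\check V_i\check V_k,\tag{A1}$$
which proves the lemma. ∎

**Proof of Proposition 1.** (i) Condition (C.1) gives (14) for $X$, $A$ and $V$, so Lemma A1 yields the block moment.

Conversely, assume the block moment, and let $\sigma$ be the hitting time of $A$. Put
$$q_i=\mathbb P_\mu(X_0\in\cdot\,,\sigma=i),\qquad p_j=\mathbb P_A(X_j\in\cdot\,,\tau\ge j).$$
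Let $\mathsf r_k=\mathbb P_A(X_k\in A)$ for $k\ge0$, and $\mathsf r_k=0$ for $k<0$. The first-entrance, last-exit decomposition gives, for $k\ge1$,
$$\mu_{0,k}-\mu^2=\mathbb P_\mu\big((X_0,X_k)\in\cdot\,,\sigma\ge k\big)+\sum_{i\ge0,\,j\ge1}(\mathsf r_{k-i-j}-\alpha^{-1})\,q_i\otimes p_j.$$
An aperiodic renewal sequence with $\mathbb E_A\tau^2<\infty$ satisfies $\sum_{k\ge0}|\mathsf r_k-\alpha^{-1}|<\infty$ [32]. Hence the series in (C.1) is at most
$$\mathbb E_\mu\Big[V(X_0)\sum_{k\le\sigma}V(X_k)\Big]+C\sum_{i,j}(1+i+j)\,q_i(V)\,p_j(V).$$
This is finite by (A1), because $\sum_iiq_i(V)=\mathbb E_\mu[V(X_0)\sigma]$ and $\sum_jjp_j(V)\le\mathbb E_A(\sum_{t\le\tau}V(X_t))^2$. Formula (A1) also gives $\mu(V^2)<\infty$.

(ii) Take $h=f^{\otimes m}$ with $f=\mathbb 1_A-\mu(A)$. By Newton's identities, $n^{-m/2}\sum_{I_n^m}h$ is a monic polynomial of degree $m$ in $n^{-1/2}\sum_{t\le n}f(X_t)$, with uniformly bounded coefficients. Its tightness would therefore imply that of $(l_n-n/\alpha)/\sqrt n$. Since $\{l_n\ge N\}=\{T_N\le n\}$, the sequence $(T_N-T_0-N\alpha)/\sqrt N$ would be tight as well. For sums of i.i.d. variables, this forces a finite variance ([33], Section 10.1). ∎

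**Lemma A2.** *Assume (C.1). Let $a=a^{(n)}$ be deterministic, supported in $\{1,\dots,n\}$ and extended by zero. Suppose that $|a|_2\le2$, $|a|_\infty\to0$ and $\sum_{t\in\mathbb Z}(a_{t+1}-a_t)^2\to0$. Then, for every bounded measurable $f$ on $S$,*
$$\mathbb Ee^{i\nu^a(f)}-\exp\big\{-\tfrac12|a|_2^2\,\widetilde\Gamma(f\otimes f)\big\}\to0.$$

**Proof.** We use the Cesàro martingale approximation of [34]. In this proof, $X$, $P$ and $\mu$ refer to the marked chain.

Any fixed number of initial terms is negligible, and the law of $X_t$ tends to $\mu$ in total variation. So we may assume stationarity. For a function $\varphi$, let $\sigma^2(\varphi)$ be the sum of its autocovariances over all lags, and let $s(\varphi)$ be the sum of their absolute values. For each fixed $k$, we have $\sum_ta_ta_{t+k}-|a|_2^2\to0$. Hence, whenever $s(\varphi)<\infty$,
$$\operatorname{Var}\sum_ta_t\varphi(X_t)\le s(\varphi)|a|_2^2,\qquad\operatorname{Var}\sum_ta_t\varphi(X_t)=\sigma^2(\varphi)|a|_2^2+o(1).\tag{A2}$$
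The first bound holds for arbitrary coefficients.

We must treat $\varphi=Vf-\mu(Vf)$, for which $\sigma^2(\varphi)=\widetilde\Gamma(f\otimes f)$. By (A2), it suffices to prove the assertion for approximations of $\varphi$ whose errors have arbitrarily small $s$. Condition (C.1) and dominated convergence give $s(Vf\mathbb 1\{V>K\})\to0$. So we may take $\varphi$ bounded and centered.

Write $\varphi=g-Pg+\varphi_K$, where
$$g=\sum_{k=0}^{K-1}(1-k/K)P^k\varphi,\qquad\varphi_K=K^{-1}\sum_{k=1}^KP^k\varphi.$$
The autocovariance of $\varphi_K$ at lag $j\ge1$ is at most $C\min\{\beta_j,K^{-1}\sum_{k=1}^K\beta_k\}$ in absolute value. The second bound also holds at lag zero. Therefore $s(\varphi_K)\to0$, and it remains to treat $g-Pg$.

With the bounded martingale differences $d_t=g(X_t)-Pg(X_{t-1})$, we have
$$\sum_ta_t(g-Pg)(X_t)=\sum_ta_td_t+\sum_t(a_{t+1}-a_t)Pg(X_t).$$
The last sum tends to zero in $L_2$ by the first bound in (A2). The conditional variance of the martingale is $\sum_ta_t^2\psi(X_{t-1})$, where $\psi=P(g^2)-(Pg)^2$. This variable has mean $|a|_2^2\,\mu(\psi)$ and variance at most $s(\psi)\sum_ta_t^4\to0$. The martingale central limit theorem thus applies along every subsequence on which $|a|_2$ converges. The second relation in (A2) identifies the limiting variance. ∎
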